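# Optimal A-Priori Guarantees for the Verification of Smooth Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much computation is needed to verify a smooth neural network to a tightness fixed in advance. Take a network with $L$ hidden layers, weights of spectral norm at most one, and 1-Lipschitz activations with third derivative at most $\gamma$. On a Euclidean ball of radius $\epsilon$, the Lipschitz bound overestimates the worst case output by at most $\epsilon$. We reduce this error to $\delta\epsilon$ in time $2^{\tilde O(K)}\mathrm{poly}$, where $K=\gamma L\epsilon^2/\delta$. The width and the input dimension enter only the polynomial factor. With randomization, the exponent is $O(K)$ at any fixed depth, and at all depths once $\delta$ is polylogarithmically small. Under the Gap Exponential Time Hypothesis, exponent $o(K)$ is impossible, so the dependence on depth, radius and accuracy is simultaneously optimal. We also find the optimal dependence on accuracy for general convex input sets and for activations with one fewer derivative.

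## 1 INTRODUCTION

A verifier returns an upper bound on the largest violation of a specification over a set of inputs. Scalable verifiers, such as the Lagrangian dual of Dvijotham et al. (2018), are sound but can be very loose, so a failure to verify says little about the network. Complete verifiers close the gap, at a cost that can be exponential in the input dimension or the number of neurons.

**A-priori guarantees.** Dvijotham et al. asked when the verification objective can be approximated with an accuracy that is known before the verifier runs. For one smooth hidden layer and a Euclidean ball of radius $\epsilon$, they showed that a trust region problem has error of order $\epsilon^3$. This leaves open what happens for deep networks, what happens at radii where Taylor approximation fails, and how quickly further computation can reduce the error.

**Towards an optimal anytime verifier.** We show that one quantity answers all three questions. For a network with $N$ neurons and target error $\delta\epsilon$, put
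$$K=\gamma L\epsilon^2/\delta .$$

1. A deterministic verifier attains this error in time $2^{\tilde O(K)}\mathrm{poly}$, at every depth and radius. Equivalently, that much time gives error $\gamma L\epsilon^3/K$.
2. A randomized verifier needs only $2^{O(K)}\mathrm{poly}$ at fixed depth or at small $\delta$. It also returns an attack within $\delta\epsilon$ of its bound.
3. Under the Gap Exponential Time Hypothesis (Gap-ETH), no verifier for this class runs in time $2^{o(K)}\mathrm{poly}$. At fixed depth, polynomial time can therefore achieve error $O(\epsilon^3/\log N)$, but not $o(\epsilon^3/\log N)$.
4. Both the geometry and the smoothness matter. For $\ell_\infty$ balls, or for ELU activations, the optimal exponent grows as $1/\delta^2$ instead of $1/\delta$. For ReLU, a constant $\delta$ is already NP-hard.

Our verifier searches for first and second moments of the activations that fluctuate little in every direction. We prove that such moments can be rounded to an actual input with only a third order loss. When no such moments exist, duality supplies directions in which our current guess of the worst case activations is wrong. The guess can be corrected only about $K$ times.

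## 2 RELATED WORK

**Verification of smooth networks.** Singla and Feizi (2020) certify robustness from curvature bounds. Shi et al. (2024), Entesari and Fazlyab (2026) and Wei et al. (2026) combine local bounds with branch and bound. To our knowledge, the available worst case guarantees for reaching a prescribed accuracy are exponential in the input dimension or the number of neurons. Semidefinite relaxations over activations go back to Raghunathan et al. (2018). Verification is NP-hard for ReLU networks (Katz et al., 2017), and Wang et al. (2022) prove hardness of range approximation for many other activations. Vardi et al. (2022) found a related contrast in learning theory: for one hidden layer, spectral norms control sample complexity for sufficiently smooth activations but not for ReLU.

**Rounding by reducing correlations.** Making a relaxation roundable by reducing its covariance is the idea behind correlation rounding and its variants (Barak et al., 2011, 2017; Eldan, 2020). Time-accuracy tradeoffs with nearly matching Gap-ETH lower bounds are known for dense constraint satisfaction and Ising models (Manurangsi and Raghavendra, 2017; Jain et al., 2019). We must also retain the remaining covariance and follow it through $L$ nonlinear layers. Its evolution resembles the second order filters in Jazwinski (1970). We use perceptron updates as in the covering arguments of Zhang (2002). Our rounding uses random signs as in Ben-Tal et al. (2002) and a two point step as in Sturm and Zhang (2003).

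## 3 VERIFICATION WITH A-PRIORI GUARANTEES

### 3.1 NOTATION

The network and the objective are
$$z^l=W^lx^l+b^l,\qquad x^{l+1}=h(z^l)\quad(0\le l<L),\qquad f(x^0)=c^Tx^L .$$
The activation acts componentwise and may differ between neurons. Neuron $i$ has pre-activation $z_i$ and post-activation $x_i$. The number $N$ counts inputs and neurons.

We call each of the $2L+1$ vectors $x^l,z^l$ a *layer* and denote a generic layer by $Y$. The values of all layers at an input form its *trajectory*. The nominal input $x^{nom}$ has trajectory $(Y^{nom})$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

We write poly for a fixed polynomial in $N$, the numerical parameters and their inverses. Real arithmetic and one-dimensional operations on $h$ have unit cost. These operations are evaluating $h,h',h''$ and minimizing $|h'|$ on an interval. Eigendecompositions and projections onto bounded semidefinite sets are treated as polynomial time primitives.

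### 3.2 VERIFICATION PROBLEM

Unless stated otherwise, we assume:

1. $\|W^l\|\le1$, $\|c\|\le1$ and $|h'|\le1$.
2. $h''$ is $\gamma$-Lipschitz.
3. The input set is $\mathcal S_{in}=\{x^0:\|x^0-x^{nom}\|\le\epsilon\}$.

Assumption 2 covers tanh, sigmoid, softplus and GELU. Assumption 1 is a normalization, obtained by dividing each layer by its layerwise Lipschitz bound. If a pre-activation has bound $\Lambda$ and its activation has slope at most $\sigma$, this replaces $\gamma$ by $\gamma\Lambda^2/\sigma$.

Let $\mathrm{OPT}=\max_{\mathcal S_{in}}f$. For $0<\delta\le1$, a number $U$ is a *$\delta$-tight bound* if
$$\mathrm{OPT}\le U\le\mathrm{OPT}+\delta\epsilon .$$
The Lipschitz bound $f(x^{nom})+\epsilon$ is 1-tight. Multiplying all layers by $\sqrt\gamma$ preserves $\delta$ and $K$, so we develop the algorithm with $\gamma=1$. We also take $x^{nom}=0$.

### 3.3 A RELAXATION WITH LOCAL TESTS

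Fix a threshold $\theta$, and treat all coordinates of all layers as variables. Let $\mathcal K_\theta$ be the set of linear functionals $\tilde E$ on polynomials of degree at most two that satisfy $\tilde E1=1$, $\tilde Ep^2\ge0$ for affine $p$, and
$$\tilde E\|z^l-W^lx^l-b^l\|^2=0,\qquad \tilde E\|Y-Y^{nom}\|^2\le\epsilon^2,\qquad \tilde E\,c^Tx^L\ge\theta$$
for all $l$ and $Y$. A *target* is the trajectory of an input in $\mathcal S_{in}$ with $f\ge\theta$. Evaluation at any target belongs to $\mathcal K_\theta$.

The activations enter through tests around an *anchor*, which is an arbitrary choice of a vector $\bar Y$ for each layer. A *probe* is a function $\pi=\langle v,Y-\bar Y\rangle$ with $\|v\|=1$. Define
$$u_i=z_i-\bar z_i,\qquad r_i=x_i-h(\bar z_i)-h'(\bar z_i)u_i,\qquad \psi_i=u_i^2+\epsilon^2/N .$$
Each $u_i$ is a probe. Fix a scale $0<t\le\epsilon$ and put $k=\epsilon^2/t^2$. We say that $\tilde E$ *passes* if, for every neuron $i$ and probe $\pi$,
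$$\tilde E\pi^2\le5t^2,\tag{T1}$$
$$\big|\tilde E[r_i-\tfrac12h''(\bar z_i)u_i^2]\big|\le5t^2(\tilde E\psi_i)^{1/2},\tag{T2}$$
$$\big|\tilde E[r_i\pi]\big|\le5\,(|h''(\bar z_i)|+t)\,t^2(\tilde E\psi_i)^{1/2}.\tag{T3}$$

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. If $Lt^2\le c_0$ and $\tilde E\in\mathcal K_\theta$ passes, then one can sample in polynomial time an input in $\mathcal S_{in}$ whose expected objective is at least $\theta-C_0Lt^2\epsilon$.

*Proof.* See Section 5.2. ∎

**Theorem 2.** Given an anchor, one can find in polynomial time either a passing $\tilde E\in\mathcal K_\theta$, or a list of $O((Lk)^6)$ probes such that the average of $\pi^6$ over the list is at least $2t^6$ on every target.

*Proof.* See Section 5.3. ∎

### 3.4 BOUNDING THE VERIFICATION OBJECTIVE

The verifier applies Theorem 2 repeatedly. Whenever it receives a list, it branches on a probe and moves the anchor accordingly. If a target exists, some short branch reaches a passing functional. Exhausting the branches therefore proves $\mathrm{OPT}<\theta$, while a passing functional yields an attack by Theorem 1.

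**Theorem 3.** Let $K=\gamma L\epsilon^2/\delta$ and $\ell=\log(2+L+K)$.

(a) A $\delta$-tight bound can be computed deterministically in time $2^{O(K\ell^4)}\mathrm{poly}$.

(b) With probability at least $1-2^{-N}$, a $\delta$-tight bound $U$ and an input in $\mathcal S_{in}$ with $f\ge U-\delta\epsilon$ can be computed in time
$$2^{O(K\min\{L,\;1+\delta\ell^4\})}\,\mathrm{poly}.$$

*Proof.* See Sections 5.4 and 5.5. ∎

Running (a) with $\delta=1,\frac12,\frac14,\dots$ gives an anytime verifier whose bounds are always valid. Under weaker assumptions, the method gives a larger exponent.

**Theorem 4.** Keep assumption 1. Suppose that $h'$ is $\beta$-Lipschitz, and that $\mathcal S_{in}$ is a closed convex subset of the ball that contains $x^{nom}$ and admits efficient convex optimization. Then the conclusion of Theorem 3(b) holds with time $2^{O(\beta^2L^3\epsilon^2/\delta^2)}\mathrm{poly}$.

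*Proof.* See Section 5.5. ∎

### 3.5 OPTIMALITY OF THE GUARANTEES

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that randomized time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The linear size reductions of Papadimitriou and Yannakakis (1991) then give constants $d,\eta>0$ such that estimating the maximum cut of an $n$-vertex graph of degree at most $d$, to within $\eta n$, also needs time $2^{\Omega(n)}$. By the PCP theorem, this estimation problem is NP-hard.

The ISRLU activation (Carlile et al., 2017) equals $z$ for $z\ge0$ and $z/\sqrt{1+z^2}$ for $z<0$. It satisfies assumptions 1 and 2 with $\gamma=3$.

**Theorem 5.** Fix $d$ and $\eta$. There is $\delta_0>0$ such that the following holds for every $\delta\le\delta_0$, every $\epsilon$ and each row below. Estimating the maximum cut to within $\eta n$ reduces in polynomial time to computing a $\delta$-tight bound for a network with $O(Ln)$ neurons that satisfies assumption 1. Here $n$ has the order shown, provided this order exceeds a constant.

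| Activation | Input set | Hidden layers | Order of $n$ |
|---|---|---|---|
| ISRLU | Euclidean ball | any $L$ | $L\epsilon^2/\delta$ |
| tanh | Euclidean ball | any $L$ | $L\epsilon^2$ |
| ELU | Euclidean ball | 1 | $\epsilon^2/\delta^2$ |
| tanh | $\ell_\infty$ ball inside the Euclidean ball | 1 | $\epsilon^2/\delta^2$ |
| ReLU | Euclidean ball | 1 | arbitrary |

*Proof.* See Section 5.6. ∎

Under Gap-ETH, the first row excludes time $2^{o(K)}\mathrm{poly}$, whichever of $L$, $\epsilon$ and $1/\delta$ grows. The third and fourth rows show that Theorem 4 is optimal in $\epsilon$ and $\delta$.

At fixed depth, Theorem 3(b) with $K=\log N$ gives error $O(\gamma\epsilon^3/\log N)$ in polynomial time. Conversely, take the first row with $\epsilon=1$ and pad the network to $2^{\alpha n}$ neurons. A polynomial time verifier with error $o(1/\log N)$ would estimate the cut in time $2^{O(\alpha n)}$ for every $\alpha>0$, contradicting Gap-ETH.

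## 4 CONCLUSIONS

Under Gap-ETH, the logarithm of the cost of verifying networks with bounded third derivative is $\gamma L\epsilon^2/\delta$, up to polylogarithmic factors and an additive logarithmic term. The multiplicative loss is only a constant at fixed depth or high accuracy.

These are complexity results, and we make no claim about practical running times. Large layerwise Lipschitz bounds enter the exponent through $\gamma$. For tanh on the Euclidean ball, we have shown optimality in depth and radius. Whether this particular activation permits a better dependence on $\delta$ remains open.

## 5 APPENDIX

### 5.1 ELEMENTARY ESTIMATES

Write $D=h'(z)$ and $S=\sqrt{1-D^2}$. For a whole layer, these symbols denote diagonal matrices. Taking $u=\pm h''(z)$ in
$$1\ge\pm h'(z+u)\ge\pm D\pm h''(z)u-u^2/2$$
gives $h''(z)^2\le2(1-|D|)$, a form of Glaeser's inequality. Together with Cauchy–Schwarz, this yields
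$$|h''(z)|\le\sqrt2\,S,\qquad (Da+Sb)^2\le a^2+b^2.\tag{1}$$
Errors caused by curvature therefore add in squares. We will use the following fact, which is immediate by induction:
$$a_0=0,\quad a_{j+1}\le\sqrt{a_j^2+p^2}+q\quad\Longrightarrow\quad a_j\le\sqrt j\,p+jq.\tag{2}$$

**Lemma 1.** Along any line with unit speed, $f''$ is $7L$-Lipschitz.

*Proof.* By mollification we may assume that $h$ is smooth. An activation maps the first three derivatives $(p,q,r)$ of a layer to
$$(Dp,\quad Dq+h''p^2,\quad Dr+3h''pq+h'''p^3),$$
with componentwise products. Affine layers do not increase their norms. Thus $\|p\|\le1$. By (1) and (2), $\|q\|^2\le2L$, and then $\|r\|\le\sqrt L\cdot6\sqrt L+L$. ∎

### 5.2 PROOF OF THEOREM 1

We compare $\tilde E$ with the true moments of the network under a random input. Both are positive semidefinite and respect the affine layers. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$, once $c_0$ is small.

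For a hidden layer, write $z=z^l$, $x=x^{l+1}$, $m=Ez$, $\Sigma=\mathrm{Cov}(z)$, $D=\mathrm{diag}\,h'(m)$ and $H=\mathrm{diag}(|h''(m)|+t)$. Call a system of moments *regular* if:

- **(R1)** The covariance of every layer has spectral norm $O(t^2)$.
- **(R2)** In every hidden layer, the vector with entries $Ex_i-h(m_i)-\frac12h''(m_i)\Sigma_{ii}$ has norm $O(t^2\epsilon)$.
- **(R3)** In every hidden layer and for $Y\in\{z,x\}$, we have $\|H^{-1}(\mathrm{Cov}(x,Y)-D\,\mathrm{Cov}(z,Y))\|_F=O(t^2\epsilon)$.

By Cauchy–Schwarz, (R1) also bounds cross covariances by $O(t^2)$.

**Lemma 2.** If two regular systems have the same input mean and covariance, their means of $x^L$ differ by $O(Lt^2\epsilon)$.

*Proof.* Use hats for the second system. Let $a_l$ be the distance between the means of $x^l$, and $b_l$ the Frobenius distance between its covariances. Affine layers increase neither distance. Assume inductively that $a_0,\dots,a_l\le\epsilon$.

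Let $D^\circ_i$ be a value of $h'$ of least modulus between $m_i$ and $\hat m_i$, and put $S^\circ_i=\sqrt{1-(D^\circ_i)^2}$. By (1), $|h''|\le\sqrt2S_i^\circ$ on that segment. Hence $D_i$ and $\hat D_i$ are within $\sqrt2S_i^\circ|m_i-\hat m_i|$ of $D^\circ_i$, and $H_i,\hat H_i\le\sqrt2S_i^\circ+t$. Conditions (R1) and (R3) now give
$$\mathrm{Cov}(x,Y)-\widehat{\mathrm{Cov}}(x,Y)=D^\circ\big(\mathrm{Cov}(z,Y)-\widehat{\mathrm{Cov}}(z,Y)\big)+(S^\circ+tI)F,$$
where $\|F\|_F\le\nu:=Ct^2\epsilon$ for an absolute constant $C$.

Apply this identity with $Y=z$, transpose the result, and apply it again with $Y=x$. By (1), each application turns a distance $b$ into at most $\sqrt{b^2+\nu^2}+t\nu$. By (2), all of $b_0,\dots,b_{l+1}$ are at most $\sqrt{2L}\,\nu+2Lt\nu\le4\sqrt L\,\nu$.

For the means, choose $\zeta_i$ between $m_i$ and $\hat m_i$ with $h(m_i)-h(\hat m_i)=h'(\zeta_i)(m_i-\hat m_i)$. Replacing $h''(m_i)$ and $h''(\hat m_i)$ by $h''(\zeta_i)$ in (R2) costs $O(t^2|m_i-\hat m_i|)$. So, if $C$ is large enough, $Ex-\hat Ex$ is within $\nu$ of the vector with entries
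$$h'(\zeta_i)(m_i-\hat m_i)+\tfrac12h''(\zeta_i)(\Sigma_{ii}-\hat\Sigma_{ii}).$$
By (1), $a_{l+1}\le\sqrt{a_l^2+b_l^2}+\nu$. By (2), $a_{l+1}\le5L\nu$. This is at most $\epsilon$ for small $c_0$, which closes the induction. ∎

**Lemma 3.** A passing $\tilde E\in\mathcal K_\theta$ is regular.

*Proof.* Test (T1) gives (R1) and $\|\tilde EY-\bar Y\|^2\le5t^2$. Put $\sigma_i^2=\tilde E\psi_i$ and $e_i=m_i-\bar z_i$. Within a layer,
$$e_i^2+\Sigma_{ii}=\tilde Eu_i^2\le\min(5t^2,\sigma_i^2),\qquad \sum_i\sigma_i^2\le\operatorname{tr}\Sigma+5t^2+\epsilon^2\le7\epsilon^2.\tag{3}$$
By (T2),
$$\tilde Ex_i=h(\bar z_i)+h'(\bar z_i)e_i+\tfrac12h''(\bar z_i)(e_i^2+\Sigma_{ii})+O(t^2\sigma_i).$$
Moving the expansion point to $m_i$ costs $O(|e_i|^3+|e_i|\Sigma_{ii})=O(t^2\sigma_i)$. This proves (R2).

Next, $|h''(\bar z_i)|+t=O(H_i)$. Hence $|h'(\bar z_i)-D_i|=O(H_i\sigma_i)$, and (T2) gives $|\tilde Er_i|=O(H_it\sigma_i)$. Row $i$ of $\mathrm{Cov}(x,Y)-D\,\mathrm{Cov}(z,Y)$ equals
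$$\tilde E[r_i(Y-\bar Y)]-\tilde Er_i\;\tilde E[Y-\bar Y]+(h'(\bar z_i)-D_i)\,\mathrm{Cov}(z_i,Y).$$
Each term has norm $O(H_it^2\sigma_i)$, the first by (T3). With (3), this proves (R3). ∎

**Lemma 4.** Let $\Gamma=\sum_jw_jw_j^T$ satisfy $\|\Gamma\|\le5t^2$ and $\operatorname{tr}\Gamma\le\epsilon^2$. If $\xi_j$ are independent uniform signs, the true moments of the network at the input $\mu+\sum_j\xi_jw_j$ are regular.

*Proof.* Fix the signs. For each layer, let $M$ be the matrix whose column $j$ is the change in that layer when $\xi_j$ is flipped. At the input, $\|M\|\le5t$. By Taylor's theorem and (1), an activation maps $M$ to $DM+SP+P'$. Here $D,S$ are evaluated at the current pre-activations, $|P_{ij}|\le M_{ij}^2$, and $|P'_{ij}|\le|M_{ij}|^3$.

Every row and column of $M$ has norm at most $\|M\|$. Bounding absolute row and column sums gives $\|P\|\le\|M\|^2$ and $\|P'\|\le\|M\|^3$. By (1), the new norm is at most $\|M\|(1+2\|M\|^2)$. So $\|M\|\le10t$ in every layer, provided $e^{200c_0}\le2$.

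We use the following standard consequence of the logarithmic Sobolev inequality (Boucheron et al., 2013, Chapter 5). If the squared changes of a function under single sign flips sum to at most $A^2$ at every point, its centered $L^6$ norm is $O(A)$. Thus $F=\langle v,Y-EY\rangle$ has $L^6$ norm $O(t)$ for every unit vector $v$. This gives (R1).

Define $u_i$ and $r_i$ with the means as the anchor, and put $\sigma_i^2=Eu_i^2$. Since layers are 1-Lipschitz in the input, $\sum_i\sigma_i^2\le\operatorname{tr}\Gamma\le\epsilon^2$ in each layer. Hölder's inequality gives
$$|Er_i-\tfrac12h''(m_i)\sigma_i^2|\le E|u_i|^3=O(t^2\sigma_i),$$
$$|E[r_iF]|\le E\big[(|h''(m_i)|u_i^2+|u_i|^3)|F|\big]=O(H_it^2\sigma_i).$$
These bounds imply (R2) and (R3). ∎

**Rounding into the ball.** Let $\mu$ and $\Gamma$ be the input mean and covariance under $\tilde E$. Put $w_0=\Gamma\mu/\sqrt{\mu^T\Gamma\mu}$, or $w_0=0$ if $\Gamma\mu=0$. The matrix $\Gamma-w_0w_0^T$ is positive semidefinite and annihilates $\mu$. Write it as $\sum_{j\ge1}w_jw_j^T$, with the $w_j$ orthogonal to each other and to $\mu$.

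Let $p=\mu+\sum_{j\ge1}\xi_jw_j$. Lemmas 2–4 give
$$Ef(p+\xi_0w_0)\ge\theta-O(Lt^2\epsilon).$$
Moreover, $\|p\|^2+\|w_0\|^2=\|\mu\|^2+\operatorname{tr}\Gamma\le\epsilon^2$ for all signs. If $w_0=0$, output $p$.

Otherwise, the equation $\|p+\xi w_0\|^2=\|p\|^2+\|w_0\|^2$ has two roots, with product $-1$. The mean zero distribution on these roots therefore has variance one. Output $p+\xi w_0$ with $\xi$ drawn from this distribution. The output lies in the ball.

Given $p$, the variables $\xi$ and $\xi_0$ have the same first two moments. Both satisfy $E\|\xi w_0\|^3\le2\epsilon\|w_0\|^2\le10t^2\epsilon$. By Lemma 1, replacing $\xi_0$ by $\xi$ changes the expected objective by $O(Lt^2\epsilon)$. ∎

### 5.3 PROOF OF THEOREM 2

If $\mathcal K_\theta$ is empty, there are no targets and any list works. If $\|\bar Y-Y^{nom}\|>3\epsilon$ for some layer, the single probe in that direction works. So assume that every layer of the anchor is within $3\epsilon$ of its nominal value.

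A violated test can be found in polynomial time. The worst probe in (T1) is a top eigenvector, and the worst probe in (T3) is parallel to $\tilde E[r_i(Y-\bar Y)]$.

After dividing by its prefactor, each test reads $|\tilde E\varphi|\le5(\tilde E\psi)^{1/2}$, where $\psi$ is $1$ or $\psi_i$. Associate two probes $\pi_1,\pi_2$ with it: $(\pi,\pi)$ for (T1), $(u_i,u_i)$ for (T2), and $(u_i,\pi)$ for (T3). On any true trajectory, Taylor's theorem gives
$$\varphi^2/\psi\le\max(1,|\pi_1|/t,|\pi_2|/t)^6 .$$
If $\tilde E$ violates the test, set
$$g=2\alpha\varphi-\alpha^2\psi,\qquad \alpha=5\operatorname{sign}(\tilde E\varphi)/(\tilde E\psi)^{1/2}.$$
Then $\tilde Eg>25$, whereas on true trajectories
$$g\le\varphi^2/\psi\le1+(\pi_1/t)^6+(\pi_2/t)^6.\tag{4}$$

In coordinates centered at the nominal trajectory, the diameter of $\mathcal K_\theta$ and the coefficients of $g$ are polynomially bounded. Run projected online gradient descent on $\mathcal K_\theta$, using at each iterate the linear loss $\tilde E\mapsto\tilde Eg$ of a violated test. Stop if an iterate passes.

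After $M$ rounds, the average regret is $O(\text{diameter}\times\text{gradient bound}/\sqrt M)$ (Zinkevich, 2003). This is at most one for a polynomial $M$. The average of the $M$ polynomials $g$ is then at least 24 on every target. By (4), the $2M$ associated probes have average sixth power at least $11t^6$ on every target.

We shorten the list by Maurey's argument in greedy form. View the probes as unit vectors $v$ in the direct sum of the layers, and let $T$ be the average of $v^{\otimes6}$. Choose $v_1,\dots,v_{M'}$ from the list in turn, so that $v_j^{\otimes6}-T$ has nonpositive inner product with $\sum_{i<j}(v_i^{\otimes6}-T)$. The average of the chosen tensors is within $2/\sqrt{M'}$ of $T$ in Frobenius norm.

A target has squared distance at most $16(2L+1)\epsilon^2$ from the anchor. Taking $M'=\lceil(16(2L+1)k)^6\rceil$ therefore changes the average sixth power by at most $2t^6$. ∎

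### 5.4 UPDATING THE ANCHOR

An *update rule* maintains a state that determines an anchor. Given a probe, it offers two *steps* of each size $s\in\{t,2t,4t,\dots\}$, and at most $Z$ other moves, called *repairs*. The rule has *budget* $(\rho,V)$ if, for every fixed target, some moves can be designated *correct* so that:

1. After any sequence of correct moves, if a probe has $|\pi|\ge s$ on the target, then one of its steps of size $s$ or one of its repairs is correct.
2. Any sequence of correct moves contains at most $V$ repairs, and its step sizes satisfy $\sum s^2\le\rho^2$.

Our rules rest on the perceptron inequality:
$$\|a\|\le1,\quad\langle a,y\rangle\ge s\quad\Longrightarrow\quad\|y-sa\|^2\le\|y\|^2-s^2.\tag{5}$$

The *simple rule* starts at the nominal trajectory and adds $\pm sv$ to the probed layer. By (5), it has $\rho^2=(2L+1)\epsilon^2$ and $V=0$. It pays for each layer separately. The next rule removes that factor of $L$.

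**Lemma 5.** If $Lt^2\le1$ and $\ell'=\log(2+L+k)$, there is a rule with $\rho^2=O(\epsilon^2)$, $V=O(L\epsilon^2\ell')$ and $\log Z=O(\ell'^3)$.

*Proof.* Put $\tau_j=2^j/\sqrt L$, and let $J\ge1$ be least with $\tau_J\ge\epsilon$. Then $J=O(\ell')$. We maintain predictions of all layers at levels $J,J-1,\dots,0$. Level $J$ predicts the nominal trajectory, and level 0 is the anchor. Stars denote values on the target.

*Prediction at level $j<J$.* Put $\tau=\tau_{j+1}$, and call the intervals $[(n-2)\tau,(n+2)\tau]$, $n\in\mathbb Z$, *windows*. For a neuron $i$ and a window $I$, let $p$ be the point of $I$ closest to $z_i^{nom}$. Let $D$ be a value of $h'$ of least modulus on $I$, and let $S=\sqrt{1-D^2}$.

The state at level $j$ is a finitely supported vector $\omega$, initially zero. It has an input block $\omega_{in}$ and one coordinate for each pair $(i,I)$. For each neuron, select a window $I_i$ containing all points within $\tau$ of its predicted pre-activation at level $j+1$. The level $j$ prediction is the forward pass from the input $\omega_{in}$, with the activations replaced by
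$$x_i=h(p_i)+D_i(z_i-p_i)+S_i\,\omega_{i,I_i}.\tag{6}$$
For fixed windows, (1) shows that every layer is a 1-Lipschitz affine function of $\omega$.

*The ideal state.* Let $\omega^*_{in}$ be the target input. If $z_i^*\in I$, then (1) gives
$$|h(z_i^*)-h(p)-D(z_i^*-p)|\le\sqrt2S\cdot4\tau\,|z_i^*-p|\le6S\tau|z_i^*-z_i^{nom}|.$$
In this case let $\omega^*_{i,I}$ be the expression inside the first absolute value divided by $S$, or zero if $S=0$. If $z_i^*\notin I$, let $\omega^*_{i,I}=0$. A point lies in at most five windows, so
$$\|\omega^*\|^2\le\epsilon^2+180L\tau^2\epsilon^2\le181L\tau_{j+1}^2\epsilon^2.\tag{7}$$
The vector $\omega^*$ does not depend on which windows are currently selected. Each correct move will decrease $\|\omega^*-\omega\|$ at one level and leave the other states unchanged.

Call neuron $i$ *missed* if $z_i^*\notin I_i$. The target satisfies (6) with $\omega^*$ in place of $\omega$, up to an additive term $e_i$ that vanishes unless $i$ is missed. If $i$ is missed, its pre-activation error $\Delta_i$ at level $j+1$ exceeds $\tau$ in modulus. Hence
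$$|e_i|\le2|z_i^*-p_i|\le10|\Delta_i|\le10\Delta_i^2/\tau .$$

Let $E_j$ be the largest error norm of a layer at level $j$. Then $E_J\le\epsilon$ and $E_j\le\|\omega^*\|+10LE_{j+1}$. By (7), every $E_j$ is at most $E:=(CL)^J\epsilon$ for an absolute constant $C$. Since $\tau\ge t$, it follows that $\|e\|_1\le10LE^2/t$.

*Finding a correct move.* For a unit vector $v$, the level $j$ error in $\langle v,Y\rangle$ has the form
$$\langle a,\omega^*-\omega\rangle+\langle G,e\rangle .$$
The vectors $a$ and $G$ are computed by backpropagation through (6), and satisfy $\|a\|\le1$ and $\|G\|^2\le L$. Call the $Q=\lceil400L^3(E/t)^4\rceil$ neurons with the largest $|G_i|$ *heavy*, or all neurons if there are fewer. If no heavy neuron is missed, then $|\langle G,e\rangle|\le\sqrt{L/Q}\,\|e\|_1\le t/2$.

Consequently, an error of modulus at least $s\ge t$ at level $j$ implies one of two alternatives:

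- One of the updates $\omega\leftarrow\omega\pm(s/2)a$ decreases $\|\omega^*-\omega\|^2$ by at least $s^2/4$, by (5).
- Some heavy neuron has pre-activation error greater than $\tau_{j+1}$ at level $j+1$.

The steps of the rule are these updates at level 0. In the second alternative, apply the same argument at level $j+1$ to that neuron's pre-activation, with $s=\tau_{j+1}$. The chain cannot reach level $J$, where all errors are at most $\epsilon\le\tau_J$. A repair consists of a chain of heavy neurons, followed by one of the two updates at its last level. A move is correct if it achieves the stated decrease.

There are at most $Z=2JQ^J$ repairs. Since $\log Q=O(\ell'^2)$, we have $\log Z=O(\ell'^3)$. At level 0, (7) gives $\sum s^2=O(\epsilon^2)$. At each level $j\ge1$, it allows $O(L\tau_{j+1}^2\epsilon^2/\tau_j^2)=O(L\epsilon^2)$ correct repairs. ∎

### 5.5 PROOFS OF THEOREMS 3 AND 4

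**Proof of Theorem 3.** Take $t=\min(\epsilon,c_1\sqrt{\delta/L})$, with $c_1$ small enough that Theorem 1 applies and loses at most $\delta\epsilon/4$. Then $k=O(1+K)$ and $\ell'=O(\ell)$.

A *run* alternates Theorem 2 with moves of an update rule, and stops when it would exceed the budget. It *accepts* $\theta$ if it finds a passing functional. If a target exists, every returned list offers a correct move. Correct moves never exceed the budget and cannot continue indefinitely, so a run that makes only correct moves accepts.

For (a), use Lemma 5 and enumerate all runs whose steps have size $t$. Their number is at most
$$(2Lk)^{O(k+V)}Z^V=2^{O(k\ell+\delta K\ell^4)}=2^{O(K\ell^4)}\mathrm{poly}.$$

For (b), choose a uniform probe from the list and toss a fair coin. On one outcome, take a uniform repair. On the other, take a step of size $2^at$ with probability $2^{-a-1}$, using a uniform sign. A run stops if the chosen type of move is unavailable.

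Fix a target, and let $p_a$ be the fraction of listed probes with $|\pi|\ge2^at$. Theorem 2 gives
$$2\le1+\sum_{a\ge0}2^{6(a+1)}p_a,$$
so $p_a\ge2^{-7(a+1)}$ for some $a$. If one of these probes has a correct repair, it is chosen with probability at least $(2Lk)^{-O(1)}/Z$. Otherwise, all of them have correct steps of size $s=2^at$, and one is chosen with probability at least $2^{-10(a+1)}\ge2^{-10s^2/t^2}$.

By induction on the remaining budget, a run accepts with probability at least
$$2^{-10\rho^2/t^2}\big((2Lk)^{O(1)}Z\big)^{-V}.$$
This is $2^{-O(1+K+\delta K\ell^4)}$ for Lemma 5.

For the simple rule, the probability is $2^{-O(Lk)}$, which is $2^{-O(LK)}$ when $K\ge1$. When $K<1$, we have $J=1$ in Lemma 5. That rule then makes no repairs and accepts with constant probability. Repeating the better rule gives the stated time, with failure probability at most $2^{-N-1}$.

Finally, try the thresholds $\theta=f(x^{nom})+j\delta\epsilon/4$ for $0\le j\le\lceil4/\delta\rceil$. Output the largest accepted threshold plus $\delta\epsilon/4$ as $U$. The largest threshold not exceeding $\mathrm{OPT}$ is accepted, so $U\ge\mathrm{OPT}$. Theorem 1 gives a random input with expected objective at least $U-\delta\epsilon/2$, so $U$ is $\delta$-tight. By Markov's inequality, each sample has $f\ge U-\delta\epsilon$ with probability at least $1/2$. Taking $N+1$ samples completes (b). ∎

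**Proof of Theorem 4.** Keep only (T1), and add to $\mathcal K_\theta$ the convex constraints
$$\tilde Ex^0\in\mathcal S_{in},\qquad |\tilde Er_i|\le\tfrac\beta2\tilde Eu_i^2 .$$
Every target satisfies them, so the proof of Theorem 2 still applies. For a passing functional, (3) gives
$$|\tilde Ex_i-h(\tilde Ez_i)|\le\beta\,\tilde Eu_i^2=O(\beta t\sigma_i).$$
These errors have norm $O(\beta t\epsilon)$ in each layer. Since the layers are 1-Lipschitz, $f(\tilde Ex^0)\ge\theta-O(\beta Lt\epsilon)$.

If $\beta L\epsilon\le\delta/2$, the linearization of $f$ at $x^{nom}$ has error at most $\beta L\epsilon^2/2\le\delta\epsilon/4$, and maximizing it suffices. Otherwise, take $t=c_1\delta/(\beta L)\le\epsilon$ with $c_1$ small, and run the search above with the simple rule. ∎

### 5.6 PROOF OF THEOREM 5

**Encoding a cut.** Call $B:\mathbb R\to\mathbb R$ an *$(A,\xi)$-bump* if $B\le1+\xi$ everywhere, $B(0)\ge1-\xi$, and $|B(y)|\le\xi$ for $|y|\ge A/2$. Given the graph, define
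$$F(y)=d\sum_v\big(B(y_v-A)+B(y_v+A)\big)+\sum_{uv\text{ an edge}}B(y_u+y_v).$$
On any set containing $\{\pm A\}^n$,
$$\sup F=dn+\mathrm{maxcut}+O(d\xi n).\tag{8}$$
The lower bound follows by evaluating $F$ at a maximum cut.

For the upper bound, call a vertex good if $y_v$ is at distance less than $A/2$ from $A$ or $-A$. Up to $O(d\xi)$, any other vertex loses $d$ in the first sum, and its edges contribute at most $d$ to the second. An edge between good vertices of the same sign contributes at most $\xi$. The remaining edges belong to a cut.

**Realizing $F$ by a network.** Put $g(z)=\sqrt L\,h^{\circ L}(z/\sqrt L)$, where $h^{\circ L}$ is the $L$-fold composition. Each bump below will have the form
$$B(y)=\tau^{-q}\sum_j\alpha_j\,g(\tau(y+y_j)),$$
with at most five terms and bounded coefficients.

Give each resulting term of $F$ its own chain of $L$ neurons, joined by weights equal to one. Use the input $x^0=\kappa\tau y/\sqrt L$, with $\kappa$ a large constant depending on $d$. Since degrees are bounded, the first weight matrix has norm at most one. An output vector of norm at most one gives
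$$f=\frac{\tau^qF}{\kappa\sqrt{Ln}} .$$

Choose $n=\lfloor L\epsilon^2/(\kappa A\tau)^2\rfloor$, so that the input ball contains all points with $y\in\{\pm A\}^n$. An error $\delta\epsilon$ in $f$ is then an error $O(A\delta\tau^{1-q}n)$ in $F$. By (8), it suffices to make $\xi$ and $A\delta\tau^{1-q}$ small constants.

**ISRLU, ELU and ReLU.** For ISRLU, $h(z)^{-2}=z^{-2}+1$ when $z<0$. Hence $g=h$ at every depth. For the other two activations, $L=1$ and again $g=h$.

Let $q=3,2,1$ respectively. In each case $h^{(q)}$ has a jump at zero and is Lipschitz on both sides. Let $\Delta_\tau$ be the central difference with step $\tau$, and let $M_q$ be the centered cardinal B-spline of degree $q$. The standard integral formula for finite differences gives
$$\tau^{-q}\Delta_\tau^{q+1}h(\tau y)=\int M_q(y-u/\tau)\,dh^{(q)}(u).$$
Uniformly in $y$, the right side is a nonzero constant times $M_q(y)$, plus $O(\tau)$. The spline is maximal at zero and supported in $[-2,2]$. After normalization, this is a $(4,O(\tau))$-bump.

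For ISRLU take $\tau=\sqrt{C\delta}$, and for ELU take $\tau=C\delta$. Choose $C$ large and then $\delta_0$ small. This proves the first and third rows. For ReLU, the bump is exact and $\tau^{1-q}=1$. Every $\tau$, and hence every $n$, is then allowed, which proves the last row.

**Tanh on the Euclidean ball.** The inequalities $2/3\le\coth^2z-z^{-2}\le1$ give
$$y^{-2}+2/3\le g(y)^{-2}\le y^{-2}+1$$
at every depth. Thus $g(1)\ge1/\sqrt2$ and $|g|\le\sqrt{3/2}$. Also, $g$ is odd, increasing, and concave on the positive axis. Therefore
$$B(y)=\frac{g(y+1)-g(y-1)}{2g(1)}$$
has maximum $B(0)=1$, and $0\le B(y)\le2/(|y|-1)$ for $|y|>1$. It is an $(A,O(1/A))$-bump with $\tau=1$. Choosing $A$ large and then $\delta_0$ small proves the second row.

**Tanh on the $\ell_\infty$ ball.** Fix $z_0$ with $h''(z_0)\ne0$. For $y\in[-1,1]^n$, use instead
$$F(y)=\sum_{uv\text{ an edge}}\frac{h(z_0+\tau(y_u-y_v))+h(z_0-\tau(y_u-y_v))-2h(z_0)}{4\tau^2h''(z_0)} .$$
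This equals $\frac14\sum_{uv}(y_u-y_v)^2+O(\tau n)$, so its maximum is $\mathrm{maxcut}+O(\tau n)$. Up to a known additive constant, the network construction above applies with $L=A=1$ and $q=2$. Taking $\tau=C\delta$ proves the fourth row. ∎
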